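# SECOND ORDER BEHAVIOR OF COORDINATE SEARCH FROM A RANDOM STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern search that polls an orthonormal basis and its negatives tests only the diagonal of the Hessian, and the second order conditions known for it are correspondingly weak. We show that a random starting point can supply what the directions miss. For objectives that are bounded below and have Lipschitz gradient and Hessian, we analyze a coordinate search with sufficient decrease and random coordinates, step lengths and refinement times. It takes no uphill steps, adds no perturbations and estimates no derivatives. From a Gaussian starting point, with parameters set from bounds on the problem constants, it returns an approximate second order stationary point with probability at least 3/4. Up to logarithms, the expected number of evaluations is linear in the dimension and polynomial, of high degree, in the other data. Constant step gradient descent can need exponential time under the same hypotheses, and so can our method if its mesh size is set to zero. For unmodified coordinate pattern search with a fixed integer refinement factor and a $C^2$ objective, we prove that, from almost every starting point, the Hessian at the limit of any convergent run satisfies Hadamard's determinant inequality.

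**Key words.** pattern search, coordinate search, derivative-free optimization, saddle points, second order optimality conditions, worst case complexity

## 1. Introduction

We consider direct search methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

that poll along a fixed orthonormal basis and its negatives. After an orthogonal change of variables, these directions are $\pm e_1,\dots,\pm e_n$.

The first order theory of generalized pattern search (GPS) is due to Torczon [19] and to Audet and Dennis [4]. Abramson [1] began the second order theory. He proved that, with these directions, the Hessian at the limit of a refining subsequence has nonnegative diagonal, and hence nonnegative trace. He also gave runs that converge to saddle points. Two beliefs are expressed in [1]: that such failures are rare, and that pattern search behaves better at saddle points than many gradient-based methods.

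Later work obtained the classical second order conditions by leaving the fixed directions. Abramson and Audet [2] use an asymptotically dense set of directions. The methods of [3, 10] poll eigenvectors of an approximate Hessian. Lucchi, Orvieto and Solomou [15] show that random directions can need exponentially many trials at a saddle point, and they compute a direction of negative curvature instead. A trust region method based on comparisons is given in [20]. The methods of [9, 17] estimate gradients and add random perturbations, following Jin et al. [11]. As for gradient methods, a random starting point lets them avoid strict saddle points asymptotically [7, 14], but Du et al. [8] showed that gradient descent may then take exponential time.

Our purpose is to show that the $2n$ fixed directions already suffice, and in polynomial time. Call $x$ *$(\varepsilon,\gamma)$-stationary* if

$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\gamma .$$

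Suppose that $f$ is bounded below and has Lipschitz gradient and Hessian. Our main result, Theorem 5.7, says that a suitably tuned randomized coordinate search with a Gaussian starting point finds such a point with probability at least 3/4. The expected cost is polynomial, and linear in $n$ up to logarithms. Each trial point differs from the incumbent in one coordinate, and each move lowers $f$. We know of no earlier polynomial bound for a method of this kind. For this method both beliefs of [1] hold, the second in the form of an exponential gap in worst case complexity against constant step gradient descent.

The reason is the mesh. A gradient method contracts the randomness of its starting point, and it may reach a saddle point with almost none left. A direct search selects its step by yes-or-no tests. Two runs that are much closer than the mesh size will therefore usually take identical steps, and their difference is carried along unchanged. The fine digits of the starting point survive until the mesh is refined, and they then act as a fresh perturbation. The same observation gives a new necessary condition for unmodified coordinate GPS with a fixed integer refinement factor (Theorem 4.1).

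Several tools are borrowed. Comparing two runs to show that the set of non-escaping points is thin is an idea of [11], and bounding displacement by decrease comes from [12]. Example 5.9 adapts the chain of saddle points in [8]. Quantization is used to avoid saddle points in [5], but there it injects new noise, whereas here the mesh preserves old noise.

The results have limits. The algorithm of Theorem 5.7 uses sufficient decrease and random step lengths, so it is not one of the simple decrease methods of [1]. Its dependence on $\varepsilon$ and $\gamma$ is much worse than that of [9, 15, 17], which may move in any direction. We assume exact arithmetic. Bound constraints are treated only asymptotically, and general linear constraints not at all.

Section 2 describes the algorithms, and Section 3 gives our assumptions and recalls earlier results. Section 4 treats unmodified GPS. Section 5 proves the main theorem and gives an example on the role of the mesh. Section 6 concludes.

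**Notation.** Norms are Euclidean or spectral, and $\mathbb B(x,a)$ is the closed ball with center $x$ and radius $a$. For a random vector $Y$, $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. For real $\alpha$, we set $[\alpha]_\Delta=\alpha$ if $|\alpha|\ge\Delta$ and $[\alpha]_\Delta=0$ otherwise.

## 2. Coordinate Search Algorithms

By *coordinate GPS* we mean the following subclass of the algorithms in [1]. Fix $x_0$, a mesh size $\Delta_0>0$, and integers $\tau\ge2$ and $w^+\ge0$. The mesh at iteration $k$ consists of the translates of $\Delta_k\mathbb Z^n$ through $x_0$ and the earlier trial points. An optional SEARCH step tries finitely many mesh points, and the POLL step tries the points $x_k\pm\Delta_ke_i$ in any order.

If a lower value of $f$ is found, that point becomes $x_{k+1}$, and $\Delta_k$ is multiplied by one of $1,\tau,\dots,\tau^{w^+}$. Otherwise $x_k$ is a *mesh local optimizer*, $x_{k+1}=x_k$, and $\Delta_{k+1}=\Delta_k/\tau$. Classical compass search with step halving is an example.

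Our second algorithm uses sufficient decrease and step expansion, as in [13, 16]. Given $c>0$, a point $x$ and a coordinate $i$, call a real number $\alpha$ *acceptable* if

$$f(x+\alpha e_i)<f(x)-c\alpha^2. \tag{2.1}$$

Iterations are grouped into blocks. Block $b$ has a length $T_b$, a constant $c_b$, a refinement factor $\tau_b>1$ and a refinement probability $p_b$. All random draws are independent of one another and of $x_0$.

> **Randomized coordinate search (RCS).** Choose $x_0$ and $\Delta>0$. For $b=1,2,\dots$:
>
> 1. REFINE. With probability $p_b$, replace $\Delta$ by $\Delta/\tau_b$.
> 2. Perform $T_b$ iterations of the following form, with $c=c_b$.
>    - POLL. Draw $i$ uniformly from $\{1,\dots,n\}$ and $U$ uniformly from $[0,1)$. If neither of $\pm2^U\Delta$ is acceptable, set $x_{k+1}=x_k$.
>    - EXPAND. Otherwise let $\alpha$ be an acceptable one, the positive one if both are. While $2\alpha$ is acceptable, double $\alpha$. Set $x_{k+1}=x_k+\alpha e_i$.

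We write $x^{(b)}$ and $\Delta^{(b)}$ for the iterate and the value of $\Delta$ at the start of block $b$, before REFINE. The iterates do not lie on a lattice. We still call $\Delta$ the mesh size, since no shorter step is ever taken.

## 3. Assumptions and Existing Results

The following assumptions are used in Section 5.

- **A1:** $f$ is $C^2$ and bounded below, $\|\nabla^2f(x)\|\le L$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$, where $L,\rho>0$.
- **A2:** The starting point is random, $\mathbb Ef(x_0)-\inf f\le\Gamma$, and for some $\sigma>0$,
$$|\mathbb P(x_0+\xi\in A)-\mathbb P(x_0\in A)|\le\|\xi\|/\sigma$$
for all $\xi\in\mathbb R^n$ and all Borel sets $A$.

Under A1, a Gaussian point with mean $\bar x$ and covariance $\sigma^2I$ satisfies A2 with $\Gamma=f(\bar x)-\inf f+Ln\sigma^2/2$. Our bound depends on $1/\sigma$ only logarithmically, so a slight blurring of any given starting point is enough.

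The first theorem below is used in Section 4. The second is quoted only for comparison.

**THEOREM 3.1** ([19]; [1, Theorems 3.1 and 5.9, Corollary 3.6]). *Let $f$ be $C^2$, and suppose that the iterates of coordinate GPS converge to $\hat x$. Then $\liminf_k\Delta_k=0$, $\nabla f(\hat x)=0$, and the diagonal entries of $\nabla^2f(\hat x)$ are nonnegative.*

**THEOREM 3.2** ([8, Corollary 4.2]). *There are functions satisfying A1, with $L$, $\rho$ and $\sup|f|$ polynomial in $n$, and a tolerance $\varepsilon=1/\mathrm{poly}(n)$ with the following property. Gradient descent with a constant step size at most $1/L$, started uniformly in $[-1,1]^n$, almost surely visits no $(\varepsilon,\sqrt{\rho\varepsilon})$-stationary point in its first $e^{\Omega(n)}$ iterations.*

## 4. GPS and Random Starting Points

We begin with the simplest use of the digits of $x_0$, which requires no change to the algorithm. For a symmetric matrix $H$, let

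$$P(H)=\{z\in\mathbb R^n:\ z^THz\ge0,\ \ |(Hz)_i|\le H_{ii}/2\ \text{ for all } i\}.$$

**THEOREM 4.1.** *Let $f$ be $C^2$, and fix $\Delta_0$ and $\tau$. For almost every $x_0$, the following holds for all SEARCH steps and polling orders. If coordinate GPS converges to $\hat x$, then $H=\nabla^2f(\hat x)$ satisfies*

$$|\det H|\le\prod_{i=1}^nH_{ii},\qquad\text{and hence}\qquad\operatorname{tr}H\ge n\,|\det H|^{1/n}. \tag{4.1}$$

*If $H$ is nonsingular, then moreover $P(H)+\mathbb Z^n=\mathbb R^n$.*

*Proof.* For singular $H$, (4.1) follows from Theorem 3.1. Stationary points with nonsingular Hessian are isolated, so there are countably many. Multiplication by $\tau$ is ergodic on $\mathbb R^n/\mathbb Z^n$. Thus, for almost every $x_0$, the sequence $\tau^j(x_0-\hat x)/\Delta_0$ is equidistributed modulo $\mathbb Z^n$ for each such point $\hat x$. Fix such an $x_0$ and a run converging to such an $\hat x$.

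Put $\delta_j=\Delta_0\tau^{-j}$. By Theorem 3.1, for each $j\ge0$ there is a first unsuccessful iteration $k_j$ with mesh size $\delta_j$. All earlier mesh sizes are integer multiples of $\delta_j$, so

$$z_j:=(x_{k_j}-\hat x)/\delta_j\in\tau^j(x_0-\hat x)/\Delta_0+\mathbb Z^n .$$

Since $x_{k_j}$ is a mesh local optimizer, $\nabla f(x_{k_j})=O(\delta_j)$. As $H$ is nonsingular, $\{z_j\}$ is bounded. By equidistribution, its accumulation points meet every class modulo $\mathbb Z^n$.

Now $f(x_{k_j}\pm\delta_je_i)\ge f(x_{k_j})\ge f(\hat x)$. Subtract $f(\hat x)$, divide by $\delta_j^2$ and apply Taylor's theorem. Each accumulation point $z$ then satisfies

$$(z\pm e_i)^TH(z\pm e_i)\ge z^THz\ge0,$$

so $z\in P(H)$. Therefore $P(H)+\mathbb Z^n=\mathbb R^n$, and

$$1\le\operatorname{vol}P(H)\le\prod_iH_{ii}\big/|\det H|.$$

The trace bound follows from the inequality of arithmetic and geometric means. ∎

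For instance, if a limit point in the plane has Hessian eigenvalues $1$ and $-t<0$, the trace condition of [1] gives $t\le1$, while (4.1) gives $t\le3-2\sqrt2\approx0.17$. The covering property can exclude much narrower cones of negative curvature.

**EXAMPLE 4.2.** In [1, Example 5.10], GPS converges from $(1,1)$ to the saddle point of

$$f(x,y)=99x^2-20xy+y^2=(y-10x)^2-x^2 .$$

Here $P(H)\subseteq\{|x|\le|y-10x|\le1/2\}$, a set of area $1/2$. Hence, for given $\Delta_0$ and $\tau$, the starting points from which any run of coordinate GPS converges to this saddle point form a null set.

We do not claim that Theorem 4.1 excludes every saddle point, and it gives no rate. For both we turn to RCS.

## 5. Second Order Theorems

Assumption A1 holds throughout Sections 5.1–5.3.

### 5.1. Two Couplings

We need two properties that appear to conflict. A run should ignore a small shift of its starting point, and yet it should amplify such a shift near a saddle point. We obtain them from two different couplings of the random step lengths. Both rest on the following description of the acceptable steps. The number $r_i(x)$ in it is the Itoh–Abe step studied in [18].

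**LEMMA 5.1.** *Let $c\ge L$. There is a $C^1$ map $r:\mathbb R^n\to\mathbb R^n$ such that $\alpha$ is acceptable at $x$ in coordinate $i$ if and only if it lies strictly between $0$ and $r_i(x)$. Moreover,*

$$\frac{2|\partial_if(x)|}{3c}\le|r_i(x)|\le\frac{2|\partial_if(x)|}{c},\qquad\|\nabla r_i(x)\|\le2,$$

$$\|c\,Dr(x)+\nabla^2f(x)\|\le\big(L^2+2\rho\|\nabla f(x)\|\big)/c .$$

*Proof.* Let $\psi_i(x,\alpha)=c\alpha+\int_0^1\partial_if(x+s\alpha e_i)\,ds$. Then (2.1) reads $\alpha\psi_i(x,\alpha)<0$. We have $\partial_\alpha\psi_i=c+h_i$, where

$$h_i=\int_0^1s\,\partial_{ii}f(x+s\alpha e_i)\,ds,\qquad|h_i|\le L/2\le c/2 .$$

So $\psi_i(x,\cdot)$ is increasing and has a unique zero $r_i(x)$. Since $\psi_i(x,0)=\partial_if(x)$, this gives the first assertion and the bounds on $|r_i|$. By the implicit function theorem,

$$\nabla r_i(x)=-\frac1{c+h_i}\int_0^1\nabla^2f(x+sr_i(x)e_i)\,e_i\,ds,$$

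which has norm at most $2L/c\le2$.

In matrix form, $c\,Dr=-\Theta(\nabla^2f+E)$ with $\Theta=\operatorname{diag}(c/(c+h_i))$. Here $\|\Theta\|\le2$ and $\|\Theta-I\|\le L/c$. Row $i$ of $E$ has norm at most $\rho|r_i|/2$, so $\|E\|\le\rho\|r\|/2\le\rho\|\nabla f\|/c$. The last estimate follows. ∎

Because the acceptable steps form an interval, the number $j$ of doublings in EXPAND can be located by doubling and then bisecting $j$ itself. This takes $O(\log(2+j))$ evaluations, and we count evaluations for this implementation.

The first coupling gives two runs the same $i$ and $U$.

**LEMMA 5.2.** *Assume A2. Suppose that iterations $j=0,\dots,k-1$ use prescribed mesh sizes $\Delta_j$ and prescribed constants that are at least $L$. Then, for all $\xi$ and all Borel sets $A$,*

$$|\mathbb P(x_k+\xi\in A)-\mathbb P(x_k\in A)|\le\|\xi\|\Big(\frac1\sigma+\sum_{j<k}\frac3{\Delta_j}\Big).$$

*Proof.* Let $x'_j$ be the run from $x_0+\xi$ with the same draws. If $x'_j=x_j+\xi$, the closed interval $I$ between $r_i(x_j)$ and $r_i(x'_j)$ has length at most $2\|\xi\|$. The two runs take the same step unless $I$ contains one of the numbers $\pm2^{U+m}\Delta_j$, $m=0,1,\dots$. The expected number of these in $I$ is

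$$\int_{I\cap\{|\alpha|\ge\Delta_j\}}\frac{d\alpha}{|\alpha|\ln2}\le\frac{3\|\xi\|}{\Delta_j}.$$

Hence $\mathbb P(x'_k\ne x_k+\xi)\le3\|\xi\|\sum_{j<k}1/\Delta_j$. The laws of $x'_k$ and $x_k$ are the images of the laws of $x_0+\xi$ and $x_0$ under one Markov kernel. By A2, they differ by at most $\|\xi\|/\sigma$ on any Borel set. ∎

For the second coupling, suppose $r_i(x)\ne0$, and let $\alpha$ be the largest number of the form $2^{U+m}\Delta$, $m\in\mathbb Z$, below $|r_i(x)|$. Then $u=\alpha/|r_i(x)|$ lies in $[1/2,1)$, and $\log_2u$ is uniform on $[-1,0)$ whatever $x$, $i$ and $\Delta$ are. The algorithm takes a step of length $\alpha$ if $\alpha\ge\Delta$, and otherwise it stays put. So a run with fixed $c\ge L$ and fixed $\Delta$ has the same law as

$$y_{t+1}=y_t+[u_t\,r_{i_t}(y_t)]_\Delta\;e_{i_t}, \tag{5.1}$$

where all the $i_t$ and $u_t$ are independent and have the laws just described. In particular $\mathbb Eu_t=\mu:=1/(2\ln2)$. From now on, *coupled* runs are runs of (5.1) that share the $i_t$ and $u_t$.

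For given $c$ and $T$, let $d(y,\Delta)=\mathbb E[f(y_0)-f(y_T)]$ for the run (5.1) with $y_0=y$.

**LEMMA 5.3.** *Let $c\ge L$ and $T\ge n$, and write $d=d(y,\Delta)$. Whenever $0\le s\le s+m\le T$,*

$$\mathbb E\max_{0\le t\le m}\|y_{s+t}-y_s\|^2\le2(m/n+4)\,d/c. \tag{5.2}$$

*Furthermore,*

$$\|\nabla f(y)\|^2\le38\,c\,d+18\,nc^2\Delta^2. \tag{5.3}$$

*Proof.* Let $q_t=y_{t+1}-y_t$, and let $\mathbb E_t$ denote expectation given the draws before step $t$. By (2.1), $\sum_{t<T}\mathbb E\|q_t\|^2\le d/c$. Since $q_t$ lies along a uniformly chosen axis, $\|\mathbb E_tq_t\|^2\le\mathbb E_t\|q_t\|^2/n$.

Split each step into $\mathbb E_tq_t$ and a martingale difference. By Cauchy–Schwarz, the largest partial sum of the first parts over $m$ steps has mean square at most $(m/n)d/c$. By Doob's inequality, the corresponding bound for the second parts is $4d/c$. This proves (5.2).

By Lemma 5.1, $\mathbb E_t\|q_t\|^2\ge\|\nabla f(y_t)\|^2/(9c^2n)-\Delta^2$. So the average of $\mathbb E\|\nabla f(y_t)\|^2$ over $t<n$ is at most $9cd+9nc^2\Delta^2$. For these $t$, (5.2) gives $\mathbb E\|\nabla f(y_t)-\nabla f(y)\|^2\le10L^2d/c\le10cd$. The two bounds together give (5.3). ∎

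### 5.2. Escape after a Refinement

Fix a point $\bar x$ with $\|\nabla f(\bar x)\|\le L^2/\rho$ at which $H=\nabla^2f(\bar x)$ has least eigenvalue $-\lambda<0$. For $c\ge L$, put

$$\theta=\frac{\mu}{cn},\qquad\beta=1+\theta\lambda,\qquad G=\frac{I-\theta H}{\beta}.$$

Then $\|G\|\le1$, and $G$ fixes every eigenvector of $H$ for the eigenvalue $-\lambda$.

**LEMMA 5.4.** *Let $y_t$ and $y'_t$ be coupled runs from fixed points, each with mesh size at most $\delta$, and let $\xi_t=y'_t-y_t$. Let $a_0,\dots,a_{m-1}$ be fixed radii, and let $\nu$ be a stopping time such that $y_t,y'_t\in\mathbb B(\bar x,a_t)$ whenever $t<\min\{\nu,m\}$. Suppose that $\omega_t:=3\rho a_t+3L^2/c\le L$ for all $t<m$, and that*

$$\chi:=\theta\sum_{t<m}\omega_t+\frac{2L}{c}\sqrt{\frac mn}\le\frac1{20}.$$

*Then there are random vectors $\zeta_0,\dots,\zeta_m$, with $\zeta_t=\beta^{-t}\xi_t$ on the event $\{t\le\nu\}$, such that*

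$$\|\zeta_t-G^t\xi_0\|_{\rm rms}\le\|\xi_0\|/19+3m\delta .$$

*Proof.* Lemma 5.1 gives $\|c\,Dr+H\|\le\omega_t$ on $\mathbb B(\bar x,a_t)$. So for $t<\min\{\nu,m\}$,

$$r(y'_t)-r(y_t)=-(H+E_t)\xi_t/c,\qquad\|E_t\|\le\omega_t .$$

By (5.1),

$$\xi_{t+1}=(I-\theta H)\xi_t-\theta E_t\xi_t+v_t+v'_t .$$

Here $v_t$ is $u_t(r_{i_t}(y'_t)-r_{i_t}(y_t))e_{i_t}$ minus its conditional mean, and $v'_t$ is the effect of the brackets $[\,\cdot\,]_\Delta$. Thus

$$\mathbb E_tv_t=0,\qquad\mathbb E_t\|v_t\|^2\le\frac{4L^2\|\xi_t\|^2}{nc^2},\qquad\|v'_t\|\le2\delta .$$

Define $\zeta_0=\xi_0$ and

$$\zeta_{t+1}=G\zeta_t+\mathbf 1_{\{t<\nu\}}\,\beta^{-t-1}(-\theta E_t\xi_t+v_t+v'_t).$$

Then $\zeta_t=\beta^{-t}\xi_t$ for $t\le\nu$.

Let $S=\max_{t\le m}\|\zeta_t-G^t\xi_0\|_{\rm rms}$, which is finite. Note that $\|\zeta_t\|_{\rm rms}\le\|\xi_0\|+S$. Unroll the recursion, using orthogonality for the terms in $v_t$ and the triangle inequality for the others. Since $\|G\|\le1$, this gives

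$$S\le\chi(\|\xi_0\|+S)+2m\delta ,$$

and the claim follows from $\chi\le1/20$. ∎

Now fix $0<\gamma\le L$, and put

$$R=\gamma/\rho,\qquad F(s)=10^{-9}\,\frac{\gamma^3}{\rho^2s^3},\qquad\ell=\ln\tau .$$

We consider a block whose parameters $c,T,\tau$ satisfy, for some numbers $\Lambda$ and $N$,

$$1\le\ell\le\Lambda,\qquad c\ge10^6L^2\Lambda/\gamma,\qquad N\ge T\ge5nc\Lambda/\gamma,\qquad\tau\ge N^5. \tag{5.4}$$

These conditions imply $T\ge5\cdot10^6n\Lambda^2$. For a mesh size $\Delta$ with

$$R\tau e^{-\Lambda}\le\Delta\le R/\tau, \tag{5.5}$$

let $Z$ be the Borel set of points $y$ such that

$$\|\nabla f(y)\|\le L^2/\rho,\quad\lambda_{\min}(\nabla^2f(y))\le-\gamma,\quad d(y,\Delta)\le F(\Lambda),\quad d(y,\Delta/\tau)\le F(\ell).$$

So $Z$ consists of points of negative curvature from which neither the current mesh nor the refined mesh makes much progress.

The two different thresholds matter. The quantity $\Lambda$ grows linearly with the number of refinements, so a decrease of $F(\Lambda)$ per refinement would sum to a bounded amount. We need a refinement to earn the larger amount $F(\ell)$. This can fail if the iterates drift to a region with a different Hessian while the instability is still growing. We detect such drift by comparison with the run that is not refined. Refining at random makes both runs contribute to the expected decrease.

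**LEMMA 5.5.** *Assume (5.4) and (5.5). Let $\bar x\in Z$, and let $w$ be an eigenvector for the least eigenvalue of $\nabla^2f(\bar x)$. If $y,y'\in Z\cap\mathbb B(\bar x,\Delta)$ and $y'-y$ is parallel to $w$, then $\|y'-y\|<\eta:=100\,T\Delta/\tau$.*

*Proof.* Suppose that $\|y'-y\|\ge\eta$. Let $t_1$ and $t_2$ be the least nonnegative integers with

$$\beta^{t_1}\Delta\tau\ge R,\qquad\beta^{t_2}\Delta/\tau\ge R .$$

We have $\beta\le2$, $\ln\beta\ge\theta\gamma/2$ and $\theta\gamma\le1$. Hence (5.5) gives

$$\beta^{t_1}\le\frac{2R}{\tau\Delta},\qquad t_2\le\frac{3\Lambda}{\theta\gamma}\le\frac{5nc\Lambda}{\gamma}\le T,\qquad t_2-t_1\le\frac{5\ell}{\theta\gamma}\le\frac{7nc\ell}{\gamma}.$$

Set $a=R/(1000\Lambda)$ and $a'=R/(1000\ell)$, so that $a\le a'$. Take $a_t=a$ for $t\le t_1$ and $a_t=2a'$ for $t>t_1$. Then $\omega_t\le L$, and for every $m\le t_2$,

$$\chi\le3\rho\,\frac{3\Lambda a+10\ell a'}{\gamma}+\frac{9L^2\Lambda}{c\gamma}+2\sqrt{\frac{5L^2\Lambda}{c\gamma}}\le0.039+10^{-5}+0.0045<\frac1{20}.$$

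So Lemma 5.4 applies with these radii.

Consider three coupled runs: $\bar y_t$ from $\bar x$ with mesh size $\Delta$, and $y_t,y'_t$ from $y,y'$ with mesh size $\Delta/\tau$. We discard four kinds of events.

(i) *The unrefined run drifts.* By (5.2) and Markov's inequality,

$$\mathbb P\Big(\max_{t\le t_1}\|\bar y_t-\bar x\|>\frac a2\Big)\le\frac4{a^2}\cdot\frac{11\Lambda}{\gamma}F(\Lambda)=0.044 .$$

(ii) *A refined run separates early from the unrefined one.* Apply Lemma 5.4 to $\bar y_t$ and $y_t$ with $m=t_1$ and $\delta=\Delta$. Let $\nu$ be the first time at which $\|\bar y_t-\bar x\|>a/2$ or $\|y_t-\bar y_t\|>a/2$. Since $\|y-\bar x\|\le\Delta$, we get $\|\zeta_t\|_{\rm rms}\le4T\Delta$. If (i) does not occur and $\nu=t\le t_1$, then

$$\|\zeta_t\|>\frac{a}{2\beta^{t_1}}\ge\frac{\tau\Delta}{4000\Lambda}.$$

By a union bound over $t$, this has probability at most $(T+1)(16000\Lambda T/\tau)^2<0.001$. The same holds for $y'_t$.

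(iii) *A refined run moves far after time $t_1$.* By (5.2),

$$\mathbb P\Big(\max_{t_1\le t\le t_2}\|y_t-y_{t_1}\|>a'\Big)\le\frac1{a'^2}\cdot\frac{15\ell}{\gamma}F(\ell)=0.015 .$$

The same holds for $y'_t$.

(iv) *The difference of the refined runs fails to grow.* Apply Lemma 5.4 to $y_t$ and $y'_t$ with $m=t_2$ and $\delta=\Delta/\tau$. Now let $\nu$ be the first time at which either run is outside $\mathbb B(\bar x,a_t)$. Here $G\xi_0=\xi_0$ and $3m\delta\le0.03\|\xi_0\|$. So $\|\zeta_{t_2}-\xi_0\|_{\rm rms}\le\|\xi_0\|/10$, and

$$\mathbb P\big(\|\zeta_{t_2}\|<\|\xi_0\|/2\big)\le0.04 .$$

These probabilities sum to less than one, so some outcome avoids all the events. For that outcome, (i)–(iii) show that $y_t,y'_t\in\mathbb B(\bar x,a_t)$ for all $t\le t_2$. Then (iv) gives

$$4a'\ge\|y'_{t_2}-y_{t_2}\|\ge\beta^{t_2}\eta/2\ge50\,TR .$$

This contradicts $4a'\le R$. ∎

The set $Z$ is therefore thin on a scale far below $\Delta$. By Lemma 5.2, the law of the iterate is almost invariant under shifts on that scale. Combining the two facts gives our estimate for one block.

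**LEMMA 5.6.** *Assume A2, and let $0<\gamma\le L$ and $0<\varepsilon\le L^2/\rho$. Suppose that RCS starts with mesh size at most $\sigma$, and that $c_j\ge L$ for all $j\le b$. Suppose that $c=c_b$, $T=T_b$ and $\tau=\tau_b$ satisfy (5.4) with $N\ge T_1+\dots+T_b$, and that $p=p_b\le1/2$. Let $A_b$ be the event that $\Delta=\Delta^{(b)}$ satisfies (5.5) and $6\sqrt n\,c\Delta\le\varepsilon$. Then*

$$\mathbb P\big(A_b\text{ holds and }x^{(b)}\text{ is not }(\varepsilon,\gamma)\text{-stationary}\big)\le\frac1N+\frac{\mathbb E[f(x^{(b)})-f(x^{(b+1)})]}{\phi},$$

*where $\phi=\min\{F(\Lambda)/2,\ pF(\ell),\ \varepsilon^2/(152c)\}$.*

*Proof.* Condition on the REFINE steps before block $b$, and suppose that $A_b$ holds. Let $h=\Delta/\sqrt\tau$.

A ball of radius $h$ that contains a point $\bar x\in Z$ lies inside $\mathbb B(\bar x,\Delta)$. By Lemma 5.5, each line parallel to $w$ meets the part of $Z$ in this ball in a set of length at most $\eta$. The volumes of the unit balls in $\mathbb R^{n-1}$ and $\mathbb R^n$ have ratio at most $\sqrt n$. So $Z$ fills at most a fraction $\sqrt n\,\eta/h$ of any ball of radius $h$.

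Let $\xi$ be uniform in $\mathbb B(0,h)$ and independent of the run. All earlier mesh sizes lie between $\Delta$ and $\sigma$, so Lemma 5.2 gives

$$\mathbb P(x^{(b)}\in Z)\le\mathbb P(x^{(b)}+\xi\in Z)+\frac{4Nh}{\Delta}\le\frac{100\sqrt n\,T+4N}{\sqrt\tau}\le\frac1N .$$

The last inequality uses $N\ge T\ge5\cdot10^6n$ and $\tau\ge N^5$.

Given $x^{(b)}=x$, the expected decrease during block $b$ is

$$(1-p)\,d(x,\Delta)+p\,d(x,\Delta/\tau).$$

Suppose that $x\notin Z$ and that $x$ is not $(\varepsilon,\gamma)$-stationary. If $\|\nabla f(x)\|>\varepsilon$, then (5.3) gives $d(x,\Delta)\ge\varepsilon^2/(76c)$. Otherwise $x$ meets the first two conditions defining $Z$, so it violates one of the last two. In every case the expected decrease is at least $\phi$. The decrease is never negative, so taking expectations completes the proof. ∎

### 5.3. Results for Unconstrained Problems

We can now prove the main result. It is stated in terms of the scale-free quantities

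$$\kappa=\frac L\gamma,\qquad J=1+\frac{\rho^2\Gamma}{\gamma^3},\qquad K=1+\frac{L\Gamma}{\varepsilon^2}.$$

For an integer $\ell\ge1$, define

$$\begin{gathered}M=\lceil10^{12}J\ell^3\rceil,\qquad\Lambda=3M\ell,\qquad c=10^6\kappa L\Lambda,\qquad T=\lceil5nc\Lambda/\gamma\rceil,\\ B=M^4+\lceil1000\,c\Gamma/\varepsilon^2\rceil,\qquad N=BT,\qquad p=M/B,\qquad\tau=e^\ell .\end{gathered} \tag{5.6}$$

Take the least $\ell$ for which

$$\tau\ge\max\{N^5,\ R/\sigma,\ 6\sqrt n\,cR/\varepsilon\}. \tag{5.7}$$

The right side of (5.7) grows polynomially in $\ell$. So this $\ell$ exists, and

$$\ell=O\big(\log(2+n\kappa JK+R/\sigma+LR/\varepsilon)\big).$$

Below, $\widetilde O$ hides an absolute constant and a fixed power of $\ell$. We have not tried to optimize the constants.

**THEOREM 5.7.** *Assume A1 and A2, and let $0<\gamma\le L$ and $0<\varepsilon\le L^2/\rho$. Run RCS for $B$ blocks, with initial mesh size $R/\tau$ and with the parameters $c,T,\tau,p$ of (5.6)–(5.7) in every block. Return $x^{(b)}$, where $b$ is drawn uniformly from $\{1,\dots,B\}$. Then the returned point is $(\varepsilon,\gamma)$-stationary with probability at least $3/4$, and the expected number of evaluations of $f$ is*

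$$\widetilde O\big(n\,(\kappa^2J^6+\kappa^3J^3K)\big).$$

*Proof.* By (5.6) and (5.7), Lemma 5.6 applies to each block, and the upper bounds on the mesh size in $A_b$ always hold. The number of refinements is binomial with mean $M$. By Chebyshev's inequality, it exceeds $2M$ with probability at most $1/M$. If it does not, every mesh size is at least

$$R\tau^{-2M-1}\ge R\tau^{1-3M}=R\tau e^{-\Lambda},$$

and so every $A_b$ holds.

Average Lemma 5.6 over $b$. The expected decreases sum to at most $\Gamma$, so the probability of failure is at most

$$\frac1M+\frac1N+\frac{\Gamma}{B\phi}.$$

For the three terms in the definition of $\phi$, we have

$$\frac{2\Gamma}{BF(\Lambda)}\le\frac{54\cdot10^9J\ell^3}{M}\le0.054,\qquad\frac{\Gamma}{BpF(\ell)}\le\frac{10^9J\ell^3}{M}\le0.001,\qquad\frac{152\,c\Gamma}{B\varepsilon^2}\le0.152 .$$

So the probability of failure is less than $1/4$.

There are $N=BT$ iterations, where $T=\widetilde O(n\kappa^2J^2)$ and $B=\widetilde O(J^4+\kappa JK)$. If a successful iteration makes $j$ doublings, then $c(2^j\Delta)^2\le f(x_0)-\inf f$, while $\Delta\ge R\tau^{-B-1}$. Since $\Gamma/(cR^2)\le J$, it follows that $\mathbb Ej=O(B\ell+\log J)$. By Jensen's inequality, an iteration costs $O(\ell)$ evaluations on average. ∎

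With $\lceil\log_4(1/\delta)\rceil$ independent runs, at least one output is $(\varepsilon,\gamma)$-stationary with probability at least $1-\delta$. For fixed $L,\rho,\Gamma$ and $\gamma$, the bound is $\widetilde O(n\varepsilon^{-2})$. For the customary choice $\gamma=\sqrt{\rho\varepsilon}$, it is $\widetilde O(n\varepsilon^{-10})$. The uniform law on $[-1,1]^n$ satisfies A2 with $\sigma=2/\sqrt n$, so the bound is polynomial on the instances of Theorem 3.2.

An asymptotic result, in the manner of [1], requires no knowledge of the problem constants.

**THEOREM 5.8.** *Assume A1, and let $x_0$ have a density. Run RCS with initial mesh size $1$ and*

$$c_b=b,\qquad T_b=nb^2,\qquad\tau_b=(2nb^3)^5,\qquad p_b=b^{-4/5}.$$

*Almost surely, for all $\varepsilon,\gamma>0$, the proportion of indices $b\le B$ for which $x^{(b)}$ is $(\varepsilon,\gamma)$-stationary tends to one as $B\to\infty$. In particular, almost surely, if the iterates are bounded, then a subsequence converges to a point with zero gradient and positive semidefinite Hessian.*

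*Proof.* Fix an integer $b_0\ge L$. Given the random draws, $x^{(b_0)}-x_0$ lies in a countable set that does not depend on $x_0$. So $x^{(b_0)}$ has a density. Also, $\Delta^{(b_0)}$ takes finitely many values. Since Gaussian measure has the same null sets as Lebesgue measure, it suffices to treat a run that begins at block $b_0$, from a standard Gaussian point and with a fixed mesh size at most $1$. Such a run satisfies A2 with $\sigma=1$ and some finite $\Gamma$.

Fix rational $\gamma\in(0,L]$ and $\varepsilon\in(0,L^2/\rho]$. For all large $b$, Lemma 5.6 applies with $N=nb^3$ and $\Lambda=b^{1/4}$, and then $\phi=\varepsilon^2/(152b)$. Divide its conclusion by $b$ and sum. Since the expected decreases are summable,

$$\sum_b\frac1b\,\mathbb P\big(A_b\text{ holds and }x^{(b)}\text{ is not }(\varepsilon,\gamma)\text{-stationary}\big)<\infty .$$

By the strong law of large numbers, the number of refinements before block $b$ is almost surely asymptotic to $5b^{1/5}$. Hence $\ln(1/\Delta^{(b)})$ eventually lies between $b^{1/5}$ and $O(b^{1/5}\log b)$, and $A_b$ holds for all large $b$.

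Thus, almost surely, the sum of $1/b$ over the indices at which $x^{(b)}$ is not $(\varepsilon,\gamma)$-stationary is finite. By Kronecker's lemma, these indices have density zero. Intersecting over rational $\varepsilon$ and $\gamma$ proves the first claim. The second follows by compactness. ∎

The random starting point cannot be dropped, because RCS never leaves a saddle point that minimizes $f$ along every coordinate line. The next example shows that the mesh cannot be dropped either, and that it may have to become exponentially fine.

**EXAMPLE 5.9.** Let $s$ and $g$ be even $C^\infty$ functions that are nondecreasing in $|t|$, with

- $s(t)=0$ for $|t|\le1$, and $s(t)=1$ for $|t|\ge2$;
- $g(t)=t^2/2$ for $|t|\le2$, and $g$ constant for $|t|\ge3$.

For $n\ge2$ and $z=(z_1,\dots,z_n)$, let

$$f(z)=-g(z_1)+\sum_{i=2}^n\big(36-37s(z_{i-1})\big)g(z_i).$$

Start uniformly in the cube $|z_i|\le1/(100n)$. Then A1 holds with absolute constants $L\ge36$ and $\rho$, and A2 holds with $\Gamma=O(n)$ and $1/\sigma=50n^{3/2}$. Theorem 5.7 finds a $(\frac12,\frac12)$-stationary point in $\widetilde O(n^7)$ evaluations.

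Now run (5.1) with any fixed $c\ge L$ and any prescribed nonincreasing sequence of mesh sizes. We claim that, with probability at least $1-n^{-2}$:

(a) no $(\frac12,\frac12)$-stationary point is reached while $\Delta>5^{-n}$;

(b) if $\Delta\equiv0$, none is reached in fewer than $2^n$ iterations.

First, every $(\frac12,\frac12)$-stationary point has $|z_i|\ge2$ for all $i$. Indeed, if $j$ is the first index with $|z_j|<2$, then $\partial_{jj}f=-1$ when $|z_j|\le1$, and $|\partial_jf|\ge1$ otherwise.

Next, while $|z_i|\le1/4$, we have $r_i=-qz_i/(c+q/2)$, where $q\in[-1,36]$ is the coefficient of $g(z_i)$. So a visit to coordinate $i$ multiplies $|z_i|$ by at most $1+2/c$. If also $i\ge2$ and $|z_{i-1}|\le1$, the visit either multiplies $|z_i|$ by at most $1-12/c$, or leaves it unchanged with $|z_i|\le c\Delta/12$.

Let $a_i$ be the value of $|z_i|$ just after its first increase, if there is one. Then $a_i\le1/(90n)$, and from that iteration on, $\Delta\le2a_i/c$. For $|z_i|$ to exceed $1/4$, coordinate $i$ needs at least

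$$m_i=\Big\lceil\frac c2\ln\frac1{4a_i}\Big\rceil\ge18\ln n$$

further visits. For $i<n$, let $X$ count the visits to coordinate $i+1$ from that iteration until the $m_i$th of these. Given the past, $X$ is negative binomial, and

$$\mathbb P(X\le m_i/3)\le2^{m_i/3}\,\mathbb E\,2^{-X}=(2^{4/3}/3)^{m_i}\le n^{-3}.$$

Outside these events, $|z_{i+1}|$ falls to at most $\max\{(4a_i)^2/100,\ a_i/6\}$ before it can increase. The second entry is absent if $\Delta\equiv0$.

Hence $a_{i+1}\le a_i/5$, and so $|z_n|$ cannot increase until $\Delta\le2a_n/c\le5^{-n}$. This proves (a). If $\Delta\equiv0$, then $a_{i+1}\le a_i^2$, so $a_n\le90^{-2^{n-1}}$ and $m_n\ge2^n$. This proves (b).

When $\Delta\equiv0$, (5.1) is coordinate descent with a randomized backtracking line search. So random coordinates, random step lengths and a random starting point do not give polynomial time by themselves. It is the refusal to take short steps that does.

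### 5.4. Results for Bound Constrained Problems

Coordinate directions are preserved by a separable change of variables, so the classical substitution of Box [6] extends Theorem 5.8 to bounds. Let $X=\prod_i[\underline x_i,\overline x_i]$, with $\underline x_i<\overline x_i$ finite, and define $\varphi:\mathbb R^n\to X$ by

$$\varphi_i(z_i)=\underline x_i+(\overline x_i-\underline x_i)\sin^2z_i .$$

**COROLLARY 5.10.** *Let $f$ have a Lipschitz Hessian on a neighborhood of $X$. Apply the algorithm of Theorem 5.8 to $f\circ\varphi$, from a starting point that has a density. Then $f$ is evaluated only at feasible points that differ from the incumbent in at most one coordinate. Almost surely, a subsequence of the incumbents converges to a Karush–Kuhn–Tucker point of $\min_Xf$ at which $\nabla^2f$ is positive semidefinite on the null space of the active constraints.*

*Proof.* The first claim is immediate. The function $f\circ\varphi$ is periodic and satisfies A1. By Theorem 5.8, almost surely a subsequence of iterates converges, modulo the periods, to a point at which

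$$\Phi\nabla f=0,\qquad\Phi\,\nabla^2f\,\Phi+\operatorname{diag}(\varphi_i''\,\partial_if)\succeq0,\qquad\text{where }\Phi=\operatorname{diag}(\varphi_i').$$

For a free variable, $\varphi_i'\ne0$. So the free partial derivatives vanish, and the free block of $\nabla^2f$ is positive semidefinite. For an active variable, $\varphi_i'=0$, and so $\varphi_i''\,\partial_if\ge0$. Since $\varphi_i''$ is positive at a lower bound and negative at an upper bound, the multipliers have the required signs. ∎

## 6. Concluding Remarks

No single poll along $\pm e_1,\dots,\pm e_n$ can certify that a Hessian is positive semidefinite. A whole run from a random starting point does much more.

- For $C^2$ objectives and almost every starting point, the Hessian at the limit of a convergent run of coordinate GPS satisfies Hadamard's inequality. This strengthens the trace condition of [1] (Theorem 4.1).
- Under A1 and A2, a tuned randomized coordinate search finds an approximate second order stationary point with probability at least $3/4$ in polynomially many expected evaluations. Constant step gradient descent has no such guarantee (Theorems 5.7 and 3.2).
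- Under A1, with a universal choice of parameters and a starting point that has a density, bounded iterates almost surely have a limit point that satisfies the classical second order necessary conditions. The reduced Hessian analogue holds on a box (Theorem 5.8, Corollary 5.10).
- Without a mesh, the same iteration can take exponential time (Example 5.9).

We do not know the least possible exponent of $J$ in Theorem 5.7, or whether a polynomial bound holds with simple decrease.
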